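# Regularized Online Optimization without Concavity: Minimax Regret, Optimal Ratios, and the Computational Value of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

In regularized online optimization, a learner collects a reward in every round and is also paid a function $r$ of its average outcome. This paper determines the minimax regret for every Lipschitz regularizer, concave or not. Up to $O(\sqrt T)$, it equals $T$ times the largest violation of a martingale form of Jensen's inequality. For monotone DR-submodular regularizers we find the optimal approximation ratios and attain them efficiently: $1-1/e$ for the average action, and $1/2$ when the adversary also controls the traffic in each round. The previous guarantee was $1/e$ and required i.i.d. rewards. Finally, we show that knowing the horizon has computational value. Without it, the ratio $1-1/e$ is still attainable, but only with exponentially many queries to $r$. This holds even when just two horizons are possible.

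## 1 INTRODUCTION

Online decisions are often judged both one at a time and in aggregate. An advertiser earns clicks each day, but also cares about how many user groups the whole campaign has reached. Zuo et al. [2023] model this by adding a regularizer of the average action to the usual sum of rewards. They compare an algorithm with a fixed action whose rewards are scaled by $\alpha$ and whose regularizer value is scaled by $\beta$.

A concave regularizer can be moved inside the sum by Jensen's inequality. Reach and influence, however, are DR-submodular and usually not concave. Zuo et al. prove Jensen's inequality for such functions along increasing sequences, and design an algorithm whose actions only increase. It needs i.i.d. rewards and a known horizon $T$. With budget $\rho T$, it achieves $\alpha=\beta=\rho e^{-\rho}\le 1/e$.

This leaves two questions. How much of Jensen's inequality does a learner need? Can that much be exploited efficiently? Our contributions are as follows.

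- **A formula for every regularizer.** The minimax $(1,\beta)$-regret is $TJ_T(\beta)\pm O(\sqrt T)$, where $J_T(\beta)$ is a martingale Jensen gap that involves neither rewards nor algorithms (Theorem 1). In particular, a regularizer of the average action admits sublinear $(1,1)$-regret if and only if it is concave.
- **Optimal efficient algorithms.** For adversarial DR-submodular rewards and a DR-submodular regularizer, we obtain $O(\sqrt T)$ regret with $\alpha=\beta=1-e^{-\rho}$. Both ratios are optimal for efficient algorithms when $\rho=1$ (Theorem 2). Under adversarial traffic, the best $\beta$ compatible with $\alpha=1$ is exactly $1/2$ (Theorem 3).
- **A separation caused by the horizon.** An algorithm can have any two of the following properties, but not all three: the optimal pair $(1,1-1/e)$, polynomially many queries, and no knowledge of the horizon (Theorems 2, 4 and 5). The lower bound uses no complexity assumption.

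The table gives the best $\beta$ for monotone DR-submodular regularizers, with linear rewards and $\alpha=1$.

| Setting | Unlimited computation | Polynomially many queries |
|---|---|---|
| Average action, known horizon | $1-1/e$ | $1-1/e$ |
| Adversarial traffic, known horizon | $1/2$ | $1/2$ |
| Average action, unknown horizon | $1-1/e$ | between $1/2$ and $1-1/e-\varepsilon_0$ |

Complete proofs appear in the supplementary material after the references.

## 2 RELATED WORK

**Online submodular maximization.** Without a regularizer, Chen et al. [2018] obtain $O(\sqrt T)$ regret at ratio $1-1/e$. Zhang et al. [2022] do so with a non-oblivious gradient, which we use for the rewards. Combining these results with the correlation gap [Calinescu et al., 2007] pays the factor twice and gives only $\beta=(1-1/e)^2$. Our Algorithm 2 adapts the time-varying weights of the offline algorithm of Feldman [2021].

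Our $1/2$ guarantees adapt the greedy analyses of Fisher et al. [1978] and Nikolakaki et al. [2021]. Barriers at $1/2$ are known in other submodular models [Kapralov et al., 2013, Feldman et al., 2020].

**Regularized optimization.** Agrawal and Devanur [2015] and Balseiro et al. [2021] handle concave functions of average outcomes by learning a dual variable. Our lower bounds give that dual learner to the adversary. Even-Dar et al. [2009], Rakhlin et al. [2011] and Mannor et al. [2014] study attainable guarantees for general non-additive objectives. For DR-submodular regularizers, we know of no earlier improvement on Zuo et al. [2023].

**Minimax analysis.** Abernethy et al. [2009] express additive regret as a different Jensen gap, over distributions of losses. The closest work to Theorem 1 is that of Kesselheim et al. [2026]. They prove that good online algorithms exist by following the posterior mean of the offline optimum. Among their results is the ratio $1-1/e$ for allocation objectives that are both concave and DR-submodular.

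In our model we prove a converse: an adversary can force the learner to do no better than the posterior mean. Our matching algorithm uses the splitting argument of Aumann and Maschler [1995], and it turns a value function into an algorithm in the spirit of Rakhlin et al. [2012].

**Unknown horizons.** In additive problems, an unknown horizon usually changes regret by a constant factor [Luo and Schapire, 2014]. With a fixed budget, it can lower the attainable ratio for information-theoretic reasons [Balseiro et al., 2022]. The loss in Theorem 5 is purely computational. Its proof uses the hidden-set method [Svitkina and Fleischer, 2011, Vondrák, 2013].

## 3 PRELIMINARIES

Vector inequalities are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. We write $\gamma=1-1/e$.

A continuously differentiable function $r$ on a unit cube is *DR-submodular* if $\nabla r(x)\ge\nabla r(y)$ whenever $x\le y$. Such a function is concave along nonnegative directions. It is *monotone* if $\nabla r\ge0$. We define

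$$A_y(x)=r(y)+\langle\nabla r(y),x\rangle,\qquad C_r=\|\nabla r(0)\|_1 .$$

**Lemma 1** [Zinkevich, 2003, Hazan, 2016]. *Let $\mathcal K$ be compact and convex, and let $v_{t+1}=\Pi_{\mathcal K}(v_t+\eta_tg_t)$ for arbitrary vectors with $\|g_t\|\le\Gamma$. Put $E_\tau=\max_{u\in\mathcal K}\sum_{t\le\tau}\langle g_t,u-v_t\rangle$.*

*(a) If $\mathcal K$ lies within distance $R$ of $v_1$ and $\eta_t=R/(\Gamma\sqrt T)$, then $E_\tau\le R\Gamma\sqrt T$ for all $\tau\le T$.*

*(b) If $\mathcal K$ has diameter $R$ and $\eta_t=R/(\Gamma\sqrt t)$, then $E_\tau\le\frac32R\Gamma\sqrt\tau$ for all $\tau$.*

The next lemma collects elementary facts. Part (c) is a scaled form of the inequality of Zhang et al. [2022].

**Lemma 2.** *Let $r$ be monotone and DR-submodular with $r(0)=0$, and let $u,v,y$ lie in the cube.*

*(a) $r(u)\le A_y(u)$.*

*(b) Suppose that $y_0=0$ and $0\le y_t-y_{t-1}\le\mathbf 1/T$ for $t\le T$. Then the errors*
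$$e_t=\langle\nabla r(y_{t-1}),y_t-y_{t-1}\rangle-\big(r(y_t)-r(y_{t-1})\big)$$
*are nonnegative and sum to at most $C_r/T$.*

*(c) For $\rho\in(0,1]$, we have $r(\rho v)=\int_0^\rho e^{s-\rho}A_{sv}(v)\,ds$ and*
$$(1-e^{-\rho})r(u)-r(\rho v)\le\Big\langle\int_0^\rho e^{s-\rho}\nabla r(sv)\,ds,\ u-v\Big\rangle .$$

## 4 PROBLEM FORMULATION

In round $t$ the learner chooses $x_t\in\mathcal P$. It then observes a reward function $f_t$ and a matrix $B_t$ from a known set $\mathcal B$. Its objective is

$$\sum_{t=1}^Tf_t(x_t)+Tr\Big(\frac1T\sum_{t=1}^TB_tx_t\Big).\tag{1}$$

The choice $\mathcal B=\{I\}$ is the *average-action* model of Zuo et al. [2023]. The choice $\mathcal B=\{\omega I:0\le\omega\le1\}$ describes *adversarial traffic*, where the number of visitors varies between rounds. We define

$$(\alpha,\beta)\text{-}\mathcal R_T=\max_{u\in\mathcal P}\Big[\alpha\sum_tf_t(u)+\beta Tr\Big(\frac1T\sum_tB_tu\Big)\Big]-\Big[\sum_tf_t(x_t)+Tr\Big(\frac1T\sum_tB_tx_t\Big)\Big].$$

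The adversary may choose $f_t$ and $B_t$ using $x_1,\dots,x_{t-1}$. Against a deterministic learner, this is equivalent to fixing the sequence in advance.

**Assumption 1.**

1. The set $\mathcal P\subseteq[0,1]^n$ is compact and convex, contains $0$, and has diameter $D$.
2. Each $B\in\mathcal B$ has spectral norm at most $1$ and maps $\mathcal P$ into $[0,1]^m$.
3. The regularizer $r:[0,1]^m\to\mathbb R$ is $L$-Lipschitz.
4. Each $f_t$ is differentiable on $[0,1]^n$, with $f_t(0)=0$ and $\|\nabla f_t\|\le G$.

**Remark.** Theorem 2 also enforces a hard budget $\sum_tc_t(x_t)\le\rho T$, for adversarial convex costs $c_t:\mathcal P\to[0,1]$ with $c_t(0)=0$. The comparator need not respect it. Everywhere else we take $\rho=1$, so the budget is vacuous.

## 5 MAIN RESULTS

We first solve the problem for an arbitrary regularizer without regard to computation. We then give efficient algorithms for DR-submodular regularizers, and finally remove the knowledge of the horizon.

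### 5.1 ARBITRARY REGULARIZER

A *scenario* is a finite probability space with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$, a random point $X\in\mathcal P$, and $\mathcal F_t$-measurable matrices $B_t\in\mathcal B$. One should think of $X$ as the comparator and of $Z_t=\mathbb E[X\mid\mathcal F_t]$ as its forecast in round $t$. For $\beta\ge0$, the *martingale Jensen gap* is

$$J_T(\beta)=\sup_{\text{scenarios}}\mathbb E\Big[\beta\,r\Big(\frac1T\sum_tB_tX\Big)-r\Big(\frac1T\sum_tB_tZ_t\Big)\Big].$$

Our algorithm uses the gap that remains after round $t$. With $\Phi(Y)=Tr(Y/T)$, let

$$W_t(Y,S,z)=\sup\ \mathbb E\Big[\beta\,\Phi\Big(SX+\sum_{s>t}B_sX\Big)-\Phi\Big(Y+\sum_{s>t}B_sZ_s\Big)\Big].$$

The supremum is over scenarios for rounds $t+1,\dots,T$ with $\mathbb EX=z$. This function is concave in $z$ for every $r$. Put $Y_t=\sum_{s\le t}B_sx_s$, $S_t=\sum_{s\le t}B_s$, and

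$$\psi_t(z)=W_t(Y_t,S_t,z)+\sum_{s\le t}\langle\nabla f_s(x_s),z-x_s\rangle-\frac{\|z\|^2}{2\eta}.$$

**Algorithm 1** Follow the Jensen Gap

> Set $\eta=D/((G+L)\sqrt T)$. For $t=1,\dots,T$:
>
> 1. Play a maximizer $x_t$ of $\psi_{t-1}$ on $\mathcal P$. If there is none, play a limit point of a maximizing sequence.
> 2. Observe $f_t$ and $B_t$, and form $\psi_t$.

The matching lower bound rests on the next lemma. It shows that linear rewards can hold the learner to the payoff of any chosen trajectory.

**Lemma 3 (Forcing).** *Let $\Theta$ be a compact convex set such that $r(y)-r(y')\le\max_{\theta\in\Theta}\langle\theta,y-y'\rangle$ for all $y,y'$. Given targets $z_t\in\mathcal P$, let $\theta_t$ be the iterates of Lemma 1 on $\Theta$ for the vectors $B_t(x_t-z_t)$. Put $f_t(x)=-\langle\theta_t,B_tx\rangle$. Then, for every $\tau$ and every sequence of actions,*

$$\sum_{t\le\tau}f_t(x_t)+\tau r\Big(\frac1\tau\sum_{t\le\tau}B_tx_t\Big)\le\sum_{t\le\tau}f_t(z_t)+\tau r\Big(\frac1\tau\sum_{t\le\tau}B_tz_t\Big)+E_\tau .$$

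**Theorem 1.** *Let Assumption 1 hold and let $\beta\ge0$.*

*(a) For concave rewards, Algorithm 1 satisfies*
$$(1,\beta)\text{-}\mathcal R_T\le TJ_T(\beta)+(G+L)D\sqrt T .$$

*(b) If $G\ge L$, every randomized algorithm satisfies*
$$\sup\ \mathbb E\big[(1,\beta)\text{-}\mathcal R_T\big]\ge TJ_T(\beta)-LD\sqrt T,$$
*where the supremum is over adversaries with linear rewards. This holds even if $f_t$ and $B_t$ are revealed before $x_t$ is chosen.*

Let $r^+(z)=\sup\{\mathbb E\,r(X):X\in\mathcal P\text{ finitely supported},\ \mathbb EX=z\}$ be the concave envelope of $r$ on $\mathcal P$.

**Corollary 1.** *In the average-action model, $J_T(\beta)=\sup_{z\in\mathcal P}[\beta r^+(z)-r(z)]$. Hence, for $G\ge L$, sublinear $(1,\beta)$-regret is attainable if and only if $\beta r^+\le r$ on $\mathcal P$.*

**Remark.** The rewards in Theorem 1(b) may have negative coefficients. In all our examples, $X$ lies on the face of $\mathcal P$ that maximizes $\sum_ix_i$. Adding $L\sum_ix_i$ to each reward then makes it monotone and nonnegative. This increases $G$ but cannot reduce the regret against $X$.

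**Example 1 (Santa Claus regularizer with adversarial rates).** When $B_t$ varies, concavity is no longer sufficient. Let $r(y)=\min(y_1,y_2)$, let $\mathcal P=\{x\ge0:x_1+x_2\le1\}$, and let $T$ be even. Put $X=(\frac12,\frac12)$ on an event of probability $p$, and $X=(0,1)$ otherwise.

In the first half, reveal nothing and use $B_t=\mathrm{diag}(1,0)$. In the second half, reveal $X$, and use $B_t=\mathrm{diag}(0,1)$ on the event and $B_t=0$ off it. This scenario has gap $p(\beta-p)/4$. Taking $p=\beta/2$ shows that the $(1,\beta)$-regret is linear for every $\beta\in(0,1]$.

### 5.2 DR-SUBMODULAR REGULARIZER

**Example 2 (Campaign reach).** If channel $i$ reaches a user independently with probability $y_i$, the total reach is $r(y)=1-\prod_i(1-y_i)$. At the barycenter of the probability simplex, $r^+=1$, while $r=1-(1-1/n)^n\to\gamma$. By Corollary 1, no pair $(1,\beta)$ with $\beta>\gamma$ is attainable in all dimensions, even with unlimited computation.

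**Assumption 2.** The regularizer is monotone and DR-submodular, and $r(0)=0$.

The partial sums $y_t=\frac1T\sum_{s\le t}x_s$ increase whatever the learner plays. We linearize $r$ along these sums, which leaves the actions free to follow adversarial rewards.

**Algorithm 2** Partial-Sum Gradient Ascent

> Set $v_1=y_0=0$, $w_t=(1-\rho/T)^{T-t}$ and $\eta=D/(\rho(G+L)\sqrt T)$. For $t=1,\dots,T$:
>
> 1. Play $x_t=\rho v_t$ and observe $f_t$.
> 2. Let $g_t=\int_0^\rho e^{s-\rho}\nabla f_t(sv_t)\,ds$ for DR-submodular rewards, or $g_t=\rho\nabla f_t(v_t)$ for concave rewards.
> 3. Set $v_{t+1}=\Pi_{\mathcal P}\big(v_t+\eta\,[g_t+\rho w_t\nabla r(y_{t-1})]\big)$ and $y_t=y_{t-1}+x_t/T$.

**Theorem 2.** *In the average-action model, under Assumptions 1 and 2, Algorithm 2 respects the budget and satisfies*
$$(\alpha,1-e^{-\rho})\text{-}\mathcal R_T\le\rho(G+L)D\sqrt T+C_r .$$
*Here $\alpha=1-e^{-\rho}$ for monotone DR-submodular rewards, and $\alpha=\rho$ for concave rewards.*

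The integral can be replaced by one sampled gradient, which adds at most $\rho GD\sqrt T$ to the expected regret. Each round then needs two gradients and one projection.

For $\rho=1$ and concave rewards, the pair $(1,\gamma)$ is optimal by Example 2. For DR-submodular rewards, Bian et al. [2017] show that no polynomial-time algorithm beats the ratio $\gamma$ for offline maximization over down-closed polytopes unless $\mathrm{RP}=\mathrm{NP}$. That problem is the special case $f_t=0$, and also the special case $r=0$ with identical rewards. So neither entry of $(\gamma,\gamma)$ can be raised efficiently under that assumption.

In contrast to Example 1, DR-submodularity also gives a constant ratio when $B_t$ is adversarial.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\rho=1$.*

*(a) For any $\mathcal B$, run Algorithm 2 with $y_t=y_{t-1}+B_tx_t/T$ and with $\frac12B_t^\top\nabla r(y_{t-1})$ in place of $w_t\nabla r(y_{t-1})$. Then*
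$$(\alpha,\tfrac12)\text{-}\mathcal R_T\le(G+L)D\sqrt T+C_r,$$
*where $\alpha=\gamma$ for monotone DR-submodular rewards and $\alpha=1$ for concave rewards.*

*(b) For every $\beta>\frac12$, there is an instance with adversarial traffic and linear rewards on which every algorithm has expected $(1,\beta)$-regret $\Omega(T)$, for horizons $T$ divisible by the dimension.*

### 5.3 UNKNOWN HORIZON

We return to the average-action model and suppose that the campaign may end without notice. Algorithm 2 uses $T$ in its weights. Restarting it on doubling intervals does not preserve its guarantee, because merging the interval averages would require Jensen's inequality again. The following algorithm uses a constant weight instead.

**Algorithm 3** Anytime Envelope Ascent

> Set $x_1=0$ and $\eta_t=D/((G+L)\sqrt t)$. For $t=1,2,\dots$:
>
> 1. Play $x_t$ and observe $f_t$.
> 2. Query $r$ and $\nabla r$ on a finite set $\mathcal Y_t$, and choose $\hat y_t\in\arg\min_{y\in\mathcal Y_t}A_y(x_t)$.
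> 3. Set $x_{t+1}=\Pi_{\mathcal P}\big(x_t+\eta_t[\nabla f_t(x_t)+\beta\nabla r(\hat y_t)]\big)$.

**Theorem 4.** *Under Assumptions 1 and 2, with concave rewards, Algorithm 3 satisfies*
$$(1,\beta)\text{-}\mathcal R_\tau\le\big(\tfrac32(G+L)D+2C_r\big)\sqrt\tau\quad\text{for all }\tau$$
*in each of the following cases:*

*(a) $\beta=\gamma$ and $\mathcal Y_t=\{0,\frac1t,\dots,1\}^n$;*

*(b) $\beta=\frac12$ and $\mathcal Y_t=\{\frac1j\sum_{s<t}x_s:j=t,\dots,t^2\}$.*

Case (a) attains the optimal ratio with exponentially many queries. Our last theorem shows that this cost is necessary. A *query* returns $r(x)$ and $\nabla r(x)$ exactly, at any $x\in[0,1]^n$.

**Theorem 5.** *There are absolute constants $\varepsilon_0,c>0$ and $K,T_0\in\mathbb N$ such that the following holds for infinitely many $n$, with $\mathcal P=\{x\in[0,1]^n:\sum_ix_i\le k\}$ for a suitable $k$.*

*Let $T\ge T_0$. Consider any randomized algorithm that is told only that the horizon is $T$ or $KT$, and that makes at most $e^{cn}$ queries in the first $T$ rounds. Then there are a horizon $\tau\in\{T,KT\}$, a regularizer and an adversary for which*
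$$\mathbb E\big[(1-\varepsilon_0,\ \gamma-\varepsilon_0)\text{-}\mathcal R_\tau\big]\ge\varepsilon_0\tau .$$
*The regularizer satisfies Assumption 2, has a Lipschitz gradient, and takes values in $[0,1]$. The rewards are linear and monotone, with values in $[0,1]$ on $\mathcal P$.*

Thus no horizon-free algorithm with $\mathrm{poly}(n,\tau)$ queries has $(1,\gamma)$-regret $\mathrm{poly}(n)\,\tau^{1-\Omega(1)}$.

The proof builds two regularizers that look the same for $T$ rounds. The first hides a valuable action in a group of coordinates $H$ and has a short horizon, so the learner must invest in $H$. The second has a long horizon and later reveals other coordinates that devalue this investment. Lemma 3 turns this conflict into linear regret.

## 6 CONCLUSION

A martingale Jensen inequality is both necessary and sufficient for sublinear $(1,\beta)$-regret in regularized online optimization. For monotone DR-submodular regularizers, its sharp constants are $1-1/e$ for the average action and $1/2$ under adversarial traffic. Gradient methods attain both, but the first can be attained efficiently only with knowledge of the horizon.

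The constant $\varepsilon_0$ in our proof is extremely small, and the exact efficient ratio for an unknown horizon remains open. Our lower bounds for randomized algorithms use adaptive adversaries. We make no optimality claim for budgets with $\rho<1$.

## References

J. Abernethy, A. Agarwal, P. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

S. Agrawal and N. Devanur. Fast algorithms for online stochastic convex programming. In *SODA*, 2015.

R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

S. Balseiro, H. Lu, and V. Mirrokni. Regularized online allocation problems: Fairness and beyond. In *ICML*, 2021.

S. Balseiro, C. Kroer, and R. Kumar. Online resource allocation under horizon uncertainty. arXiv:2206.13606, 2022.

A. Bian, B. Mirzasoleiman, J. Buhmann, and A. Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. In *AISTATS*, 2017.

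G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*, 2007.

L. Chen, H. Hassani, and A. Karbasi. Online continuous submodular maximization. In *AISTATS*, 2018.

E. Even-Dar, R. Kleinberg, S. Mannor, and Y. Mansour. Online learning for global cost functions. In *COLT*, 2009.

M. Feldman. Guess free maximization of submodular and linear sums. *Algorithmica*, 83, 2021.

M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In *STOC*, 2020.

M. Fisher, G. Nemhauser, and L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8, 1978.

E. Hazan. Introduction to online convex optimization. *Foundations and Trends in Optimization*, 2, 2016.

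W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

M. Kapralov, I. Post, and J. Vondrák. Online submodular welfare maximization: Greedy is optimal. In *SODA*, 2013.

T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.

H. Luo and R. Schapire. Towards minimax online learning with unknown time horizon. In *ICML*, 2014.

S. Mannor, V. Perchet, and G. Stoltz. Approachability in unknown games: Online learning meets multi-objective optimization. In *COLT*, 2014.

S. Nikolakaki, A. Ene, and E. Terzi. An efficient framework for balancing submodularity and cost. In *KDD*, 2021.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: Beyond regret. In *COLT*, 2011.

A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *NeurIPS*, 2012.

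Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40, 2011.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42, 2013.

Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *ICML*, 2022.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

P. Zuo, Y. Wang, and S. Tang. Regularized online DR-submodular optimization. In *UAI*, PMLR 216:2608–2617, 2023.

# SUPPLEMENTARY MATERIAL

## A PROOF OF LEMMA 2

(a) Let $y\vee u$ be the coordinatewise maximum, so that $0\le(y\vee u)-y\le u$. Monotonicity and concavity along nonnegative directions give
$$r(u)\le r(y\vee u)\le r(y)+\langle\nabla r(y),(y\vee u)-y\rangle\le A_y(u).$$

(b) The increment $r(y_t)-r(y_{t-1})$ lies between $\langle\nabla r(y_t),y_t-y_{t-1}\rangle$ and $\langle\nabla r(y_{t-1}),y_t-y_{t-1}\rangle$. Hence
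$$0\le e_t\le\tfrac1T\langle\nabla r(y_{t-1})-\nabla r(y_t),\mathbf 1\rangle .$$
The right side telescopes, and $\nabla r(y_T)\ge0$.

(c) The derivative of $s\mapsto e^{s-\rho}r(sv)$ is $e^{s-\rho}A_{sv}(v)$, which proves the identity. By (a), $A_{sv}(v)\ge r(u)-\langle\nabla r(sv),u-v\rangle$. Substituting this into the identity proves the inequality. ∎

## B PROOFS FOR SECTION 5.1

**Proof of Lemma 3.** The learner's regularizer term exceeds that of the targets by at most
$$\max_{\theta\in\Theta}\sum_{t\le\tau}\langle\theta,B_t(x_t-z_t)\rangle=\sum_{t\le\tau}\langle\theta_t,B_t(x_t-z_t)\rangle+E_\tau=\sum_{t\le\tau}\big(f_t(z_t)-f_t(x_t)\big)+E_\tau.$$
Rearranging gives the claim. ∎

**Proof of Theorem 1(a).** At reachable states, $W_t$ is bounded and has the following properties.

1. *It is concave in $z$.* Given scenarios with means $z$ and $z'$, choose between them with a coin that is included in every $\mathcal F_s$, $s>t$. The mean and the value of the new scenario are the corresponding convex combinations.
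2. *It is $L$-Lipschitz in $Y$*, because $\Phi$ is.
3. *For every $B\in\mathcal B$, we have $W_t(Y+Bz,S+B,z)\le W_{t-1}(Y,S,z)$.* To see this, prepend to a scenario of mean $z$ a round with trivial $\mathcal F_t$ and matrix $B$. In that round $Z_t=z$.
4. *We have $W_0(0,0,z)\le TJ_T(\beta)$ and $W_T(Y,S,z)\ge\beta\Phi(Sz)-\Phi(Y)$.* The first holds by definition. For the second, take $X=z$.

Properties 2 and 3 give
$$W_t(Y_t,S_t,z)\le W_t(Y_{t-1}+B_tz,S_t,z)+L\|z-x_t\|\le W_{t-1}(Y_{t-1},S_{t-1},z)+L\|z-x_t\| .$$
Therefore
$$\psi_t(z)\le\psi_{t-1}(z)+(G+L)\|z-x_t\|.\tag{2}$$

Write $\psi_t^*=\sup_{\mathcal P}\psi_t$. By property 1, for $x,z\in\mathcal P$ and $0<\lambda<1$,
$$\psi_{t-1}^*\ge\lambda\psi_{t-1}(z)+(1-\lambda)\psi_{t-1}(x)+\frac{\lambda(1-\lambda)}{2\eta}\|z-x\|^2 .$$
Let $x\to x_t$ along a maximizing sequence, rearrange, divide by $\lambda$, and let $\lambda\to0$. This yields
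$$\psi_{t-1}(z)\le\psi_{t-1}^*-\frac{\|z-x_t\|^2}{2\eta}.$$
Combining this with (2) and maximizing over $\|z-x_t\|$ gives $\psi_t^*\le\psi_{t-1}^*+\eta(G+L)^2/2$.

By property 4 and the concavity of $f_t$, the regret against any $u\in\mathcal P$ is at most
$$\psi_T(u)+\frac{D^2}{2\eta}\le TJ_T(\beta)+\frac{\eta T(G+L)^2}2+\frac{D^2}{2\eta}=TJ_T(\beta)+(G+L)D\sqrt T.$$
∎

**Proof of Theorem 1(b).** Fix a scenario, and let the adversary sample its outcome independently of the learner's random bits. The adversary uses Lemma 3 with $z_t=Z_t$, with $\Theta$ the ball of radius $L$ about the origin, and with $\theta_1=0$. The reward gradients have norm at most $L$, and Lemma 1(a) gives $E_T\le LD\sqrt T$. Comparing with $u=X$ gives
$$(1,\beta)\text{-}\mathcal R_T\ge\sum_tf_t(X-Z_t)+\beta\Phi\Big(\sum_tB_tX\Big)-\Phi\Big(\sum_tB_tZ_t\Big)-LD\sqrt T .$$

Fix the learner's bits. By induction, $f_t$ and $x_t$ are $\mathcal F_t$-measurable, whether or not $(f_t,B_t)$ is revealed before $x_t$. Since $f_t$ is linear, $\mathbb E f_t(X-Z_t)=0$. Take expectations, and then the supremum over scenarios. ∎

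**Proof of Corollary 1.** Let $j=\sup_{\mathcal P}(\beta r^+-r)$. Scenarios with a trivial filtration give $J_T(\beta)\ge j$.

For the converse, take any scenario and put $\bar Z=\frac1T\sum_tZ_t$. Since $r^+$ is concave,
$$r(\bar Z)+j\ge\beta r^+(\bar Z)\ge\frac\beta T\sum_tr^+(Z_t)\ge\frac\beta T\sum_t\mathbb E[r(X)\mid\mathcal F_t].$$
Taking expectations gives $J_T(\beta)\le j$. The last claim follows from Theorem 1. ∎

## C PROOFS FOR SECTION 5.2

**Proof of Theorem 2.** Convexity gives $c_t(\rho v_t)\le\rho c_t(v_t)\le\rho$, so the budget is respected.

Fix $u\in\mathcal P$. The definition of $e_t$ and Lemma 2(a) give
$$r(y_t)\ge\Big(1-\frac\rho T\Big)r(y_{t-1})+\frac\rho T\Big[r(u)-\langle\nabla r(y_{t-1}),u-v_t\rangle\Big]-e_t .$$
Multiply by $Tw_t$ and sum over $t$. The values $r(y_t)$ telescope because $(1-\rho/T)w_t=w_{t-1}$. Moreover, $w_t\le w_T=1$ and
$$\rho\sum_tw_t=T\big(1-(1-\rho/T)^T\big)\ge T(1-e^{-\rho}).$$
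By Lemma 2(b),
$$(1-e^{-\rho})Tr(u)-Tr(y_T)\le\sum_t\langle\rho w_t\nabla r(y_{t-1}),u-v_t\rangle+C_r.\tag{3}$$

The rewards satisfy
$$\alpha f_t(u)-f_t(\rho v_t)\le\langle g_t,u-v_t\rangle.\tag{4}$$
For DR-submodular rewards this is Lemma 2(c). For concave rewards it follows from $f_t(\rho v_t)\ge\rho f_t(v_t)$ and the gradient inequality. Add (3) to the sum of (4) over $t$, and apply Lemma 1(a) with $R=D$ and $\Gamma=\rho(G+L)$. This proves the theorem.

For the sampled version, use $\hat g_t=(1-e^{-\rho})\nabla f_t(sv_t)$, where $s\in[0,\rho]$ has density proportional to $e^s$. The errors $\xi_t=g_t-\hat g_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le\rho^2G^2$. The additional regret is at most
$$\mathbb E\max_u\sum_t\langle\xi_t,u-v_t\rangle\le D\,\mathbb E\Big\|\sum_t\xi_t\Big\|\le\rho GD\sqrt T.$$
∎

**Proof of Theorem 3(a).** Let $y^*=\frac1T\sum_tB_tu$. Since $B_tu\ge0$ and $\nabla r(y_T)\le\nabla r(y_{t-1})$, Lemma 2(a) gives
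$$Tr(y^*)\le Tr(y_T)+\sum_t\langle\nabla r(y_{t-1}),B_tu\rangle .$$
Lemma 2(b) gives $\sum_t\langle\nabla r(y_{t-1}),B_tx_t\rangle\le Tr(y_T)+C_r$. Together these imply
$$\tfrac12Tr(y^*)-Tr(y_T)\le\sum_t\big\langle\tfrac12B_t^\top\nabla r(y_{t-1}),u-x_t\big\rangle+\tfrac12C_r .$$
Add the sum of (4), with $\rho=1$, and apply Lemma 1(a). ∎

**Proof of Theorem 3(b).** Let $n\ge2$, $\mathcal P=\{x\ge0:\sum_jx_j\le1\}$, and $\omega_j=n^{-2(n-j)}$. By smoothing the corner of $\max(1-o,0)$, choose a convex, nonincreasing, continuously differentiable $\varphi:[0,\infty)\to[0,1]$ with
$$\varphi(0)=1,\qquad\varphi(o)\ge1-o,\qquad\varphi(1)\le1/n,\qquad|\varphi'|\le1.$$
Define
$$r(y)=1-\prod_{j=1}^n\varphi(ny_j/\omega_j).$$
Each partial derivative of $r$ is a product of nonnegative nonincreasing functions, so Assumption 2 holds.

Split the rounds into $n$ equal blocks. Let $\nu$ be uniform on $\{1,\dots,n\}$, and let $X$ be the $\nu$-th unit vector. In block $i$, let $\mathcal F_t$ be generated by $\min(\nu,i)$. Put $B_t=\omega_iI$ if $\nu\ge i$, and $B_t=0$ otherwise.

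The $\nu$-th coordinate of $\frac1T\sum_tB_tX$ is at least $\omega_\nu/n$. The comparator's regularizer value is therefore at least $1-1/n$.

On the event $\nu\ge i$, the forecast in block $i$ is uniform on the coordinates $i,\dots,n$. Hence $y=\frac1T\sum_tB_tZ_t$ satisfies
$$\frac{ny_j}{\omega_j}=\sum_{i\le\min(\nu,j)}\frac{n^{-2(j-i)}}{n-i+1}\le\frac{\mathbf 1\{j\le\nu\}}{n-j+1}+\frac2{n^2}.$$
The product $\prod_j\varphi(o_j)$ is $1$-Lipschitz in each $o_j$, so
$$r(y)\le1-\prod_{j\le\nu}\frac{n-j}{n-j+1}+\frac2n=\frac{\nu+2}n .$$
It follows that $J_T(\beta)\ge\beta(1-\frac1n)-\frac12-\frac3n$. For $\beta>\frac12$ this is positive once $n$ is large, and it does not depend on $T$. Apply Theorem 1(b). ∎

## D PROOF OF THEOREM 4

The function $\hat r_t=\min_{y\in\mathcal Y_t}A_y$ is concave and has supergradient $\nabla r(\hat y_t)$ at $x_t$. By Lemma 2(a), $\hat r_t\ge r$. Lemma 1(b) therefore gives
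$$\sum_{t\le\tau}f_t(u)+\beta\tau r(u)\le\sum_{t\le\tau}f_t(x_t)+\beta\sum_{t\le\tau}\hat r_t(x_t)+\tfrac32(G+L)D\sqrt\tau .$$
With $\bar x=\frac1\tau\sum_{t\le\tau}x_t$, it remains to show that
$$\beta\sum_{t\le\tau}\hat r_t(x_t)\le\tau r(\bar x)+2C_r\sqrt\tau.\tag{5}$$

(a) Let $r^*=\min_{y\in[0,1]^n}A_y$. This function is concave, and $\gamma r^*\le r$ by the identity in Lemma 2(c). Rounding $y$ up to the grid raises $r(y)$ by at most $C_r/t$ and does not raise $\nabla r(y)$. Thus $\hat r_t\le r^*+C_r/t$. Jensen's inequality for $r^*$ and the bound $\sum_{t\le\tau}1/t\le2\sqrt\tau$ give (5).

(b) Put $y_t=\frac1\tau\sum_{s\le t}x_s$. Monotonicity and Lemma 2(b) give
$$\sum_{t\le\tau}A_{y_{t-1}}(x_t)\le2\tau r(\bar x)+C_r,$$
and every term of this sum is nonnegative. If $\sqrt\tau\le t\le\tau$, then $y_{t-1}\in\mathcal Y_t$, so $\hat r_t(x_t)\le A_{y_{t-1}}(x_t)$. In the earlier rounds, $\hat r_t(x_t)\le2C_r$. Summing and dividing by two gives (5). ∎

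## E PROOF OF THEOREM 5

We choose the constants in the order $K,\epsilon,N,M$, and then let $k$ be any sufficiently large integer.

Call a continuously differentiable function $d\ge0$ *good* if every coordinate of $-\nabla d$ is nonnegative and nonincreasing. A constant minus a good function is monotone and DR-submodular. The product and chain rules give three closure properties.

- Sums and products of good functions are good.
- If $d$ is good and $\phi\ge0$ is convex, nondecreasing and $C^1$, then $\phi\circ d$ is good.
- If $s$ is monotone and DR-submodular, and $\phi\ge0$ is convex, nonincreasing and $C^1$, then $\phi\circ s$ is good.

### Step 1: A function of three variables

Put $b=e^{-50}$ and $\delta=51b$. For $s\ge0$, define
$$\chi(s)=\begin{cases}\delta-bs,&s\le50,\\ e^{-s},&s\ge50,\end{cases}\qquad\mu(s)=e^{-s}-\chi(s).$$
The linear piece of $\chi$ is the tangent to $e^{-s}$ at $s=50$. Hence $\chi$ and $\mu$ are nonnegative, convex, nonincreasing and $C^1$, and $|\chi'|+|\mu'|=e^{-s}$.

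Define $\sigma$ by
$$\sigma(0)=0,\qquad\sigma'(l)=1-\delta\big(1+\tfrac12\min(l,1)\big).$$
Then $\sigma$ is concave and $\frac34\le\sigma'\le1$. For $h,l,w\ge0$, let
$$F(h,l,w)=\chi(s)+\mu(s)e^{-w},\qquad s=h+\sigma(l).$$
The function $F$ is good, and its partial derivatives lie in $[-1,0]$.

**Claim 1.** *$|F_l|\ge|F_w|$ everywhere.*

*Proof.* The function $e^s\chi(s)$ is nondecreasing, since its derivative is $be^s\max(50-s,0)$. Let $s_0=\frac34\min(l,1)\le s$. Then
$$e^s\chi(s)\ge e^{s_0}\chi(s_0)\ge\delta(1+s_0)\Big(1-\frac{s_0}{51}\Big)\ge\delta\Big(1+\frac{2s_0}3\Big)=1-\sigma'(l).$$
Equivalently, $\mu(s)\le\sigma'(l)e^{-s}$. Therefore
$$|F_l|=\sigma'(l)\big(|\chi'(s)|+|\mu'(s)|e^{-w}\big)\ge\sigma'(l)e^{-s-w}\ge\mu(s)e^{-w}=|F_w|.$$
∎

**Claim 2.** *There is an integer $K\ge2$ such that*
$$\Delta:=\Big[F(\tfrac12,\tfrac12,0)-\tfrac1e\Big]+K\Big[F(\tfrac1{2K},\tfrac1{2K},1-\tfrac1K)-F(0,0,1)\Big]>0 .$$

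*Proof.* Since $\sigma(\frac12)=\frac12-\frac{9\delta}{16}$, the first bracket equals $(e^{9\delta/16}-1)/e\ge\frac{9\delta}{16e}$.

At $(0,0,1)$ we have
$$F_h=-\big(\tfrac1e+\gamma b\big),\qquad F_l=(1-\delta)F_h,\qquad F_w=-\frac{1-\delta}e .$$
As $K\to\infty$, the second term of $\Delta$ thus tends to
$$\tfrac12F_h+\tfrac12F_l-F_w=-\frac\delta{2e}-\Big(1-\frac\delta2\Big)\gamma b\ge-\frac\delta{2e}-b .$$
The limit of $\Delta$ is at least $\frac\delta{16e}-b=b\big(\frac{51}{16e}-1\big)>0$. ∎

Fix such a $K$.

### Step 2: The regularizers

Let $\epsilon\in(0,\frac1{10})$ be a small constant, to be fixed in Step 4. We use three auxiliary functions.

- Let $\zeta(0)=0$, and let $\zeta'$ be $0$ on $[0,\epsilon]$, $1$ on $[2\epsilon,\infty)$, and linear in between.
- Let $a(v)=v-\zeta(v)$. This function is concave and nondecreasing. It equals $v$ on $[0,\epsilon]$ and $\frac32\epsilon$ on $[2\epsilon,\infty)$.
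- Let $\pi(o)=e^{-o}$ on $[0,3\epsilon]$ and $\pi(o)=e^{-3\epsilon}(1+3\epsilon-o)$ on $[3\epsilon,1]$. This function is positive, convex, decreasing and $C^1$, with $\pi(o)\le e^{-o}$ and $\pi(1)=3\epsilon e^{-3\epsilon}$.

Set
$$N=\lceil1/\epsilon\rceil,\qquad C=N+2\ln(1/\epsilon),\qquad M=\lceil2CN/\epsilon\rceil,\qquad n=2Mk .$$
Split $[n]$ into two sets $H$ and $U$ of size $Mk$. For $A\subseteq[n]$, write
$$x(A)=\frac1k\sum_{i\in A}x_i,\qquad p_A=\frac k{|A|}\mathbf 1_A .$$
Thus $\mathcal P=\{x\in[0,1]^n:x([n])\le1\}$.

Let $O\subseteq H$ have size $k$. Let $V\subseteq U$ have size $Nk$, and split it in index order into blocks $V_1,\dots,V_N$ of size $k$. Define
$$\begin{aligned}
d_0(x)&=e^{-x(H)-\sigma(x(U))},\\
d_O(x)&=e^{-x(H\setminus O)-\sigma(x(U))}\,\pi(x(O)),\\
d_V(x)&=\chi(s)+\mu(s)\,e^{a(v)}\prod_{j=1}^N\pi(x(V_j)),
\end{aligned}$$
where, in the last line, $v=x(V)$ and $s=x(H)+\sigma\big(x(U\setminus V)+a(v)\big)$. For each of the three subscripts, let
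$$r_\bullet=\zeta(1)-\zeta(d_\bullet).$$
All three functions have Lipschitz gradients, and $|r_\bullet-(1-d_\bullet)|\le\frac32\epsilon$.

**Claim 3.** *Each $r_\bullet$ satisfies Assumption 2, takes values in $[0,1]$, and has all its gradients in $[0,1/k]^n$.*

*Proof.* The functions $d_0$ and $d_O$ are good by the closure properties. For $d_V$, cover the cube by the relatively open sets
$$\Omega_1=\{x:x(V)>2\epsilon\},\qquad\Omega_2=\{x:x(V_j)<3\epsilon\text{ for all }j\}.$$
Monotonicity along a segment is a local property, so we may treat these sets separately.

On $\Omega_1$, the value $a(v)$ is constant. There $d_V$ agrees with a function that is good by the closure properties.

On $\Omega_2$, the product of the $\pi$ terms equals $e^{-v}$, so
$$d_V(x)=F\big(x(H),\ x(U\setminus V)+a(v),\ \zeta(v)\big).\tag{6}$$
All three arguments are nondecreasing in $x$. Hence $|F_h|$, $|F_l|$ and $|F_w|$, evaluated at these arguments, are nonincreasing in $x$. We have
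$$-k\,\partial_id_V=\begin{cases}|F_h|,&i\in H,\\ |F_l|,&i\in U\setminus V,\\ a'(v)|F_l|+(1-a'(v))|F_w|,&i\in V.\end{cases}$$
The last expression is also nonincreasing. Indeed, it is a convex combination of two nonincreasing terms. By Claim 1 the first term is the larger, and its weight $a'(v)$ is nonincreasing.

So each $d_\bullet$ is good, and so is $\zeta\circ d_\bullet$. Since $d_\bullet(0)=1$, we get $r_\bullet(0)=0$ and $0\le r_\bullet\le1$. Near the origin all three functions agree with $r_0$, so $0\le\nabla r_\bullet\le\nabla r_0(0)\le\mathbf 1/k$. ∎

### Step 3: The hidden sets cannot be found

From now on, $O$ and $V$ are uniformly random.

**Claim 4.** *Fix $x\in[0,1]^n$. With probability at least $1-e^{-\epsilon^2k/(2N)}$, the function $r_O$ agrees with $r_0$ in a neighborhood of $x$. The same holds for $r_V$.*

*Proof.* Suppose first that $x([n])>C$. Since $\pi(o)\le e^{-o}$ and $a(v)\le v$, we have $d_O\le d_0$ and $d_V\le e^{-s}$. Using $\sigma'\ge\frac34$ and $x(V)\le N$, all three values $d_\bullet(x)$ are at most $e^{-\frac34(C-N)}<\epsilon$. All three regularizers then equal $\zeta(1)$ near $x$.

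Now suppose that $x([n])\le C$. Both $x(O)$ and $x(V)$ have mean at most $CN/M\le\epsilon/2$. By Hoeffding [1963], a sum of $q$ samples drawn without replacement from numbers in $[0,1]$ exceeds its mean by $\lambda$ or more with probability at most $e^{-2\lambda^2/q}$. Take $\lambda=\epsilon k/2$ and $q\le Nk$. Each of the events $x(O)<\epsilon$ and $x(V)<\epsilon$ then has the required probability.

On the first event, $d_O=d_0$ near $x$ by the definition of $\pi$. On the second, $a(v)=v$ and $\zeta(v)=0$ near $x$, so $d_V=d_0$ there by (6). ∎

### Step 4: The two instances

Put $z=\frac12(p_H+p_U)$.

- The *short instance* has regularizer $r_O$, horizon $T$, and target $z$ in every round.
- The *long instance* has regularizer $r_V$ and horizon $KT$. Its target is $z$ in the first $T$ rounds and $p_V$ afterwards. Its average target is $\bar z=\frac1Kz+(1-\frac1K)p_V$.

In both instances the adversary runs Lemma 3 with $\Theta=[0,1/k]^n$, $\theta_1=0$, and the step size for $KT$ rounds. Claim 3 and the mean value theorem show that this $\Theta$ is admissible. In Lemma 1(a) we may take $R=\sqrt n/k$ and $\Gamma=\sqrt{2k}$. Hence $E_\tau\le E:=2\sqrt{MKT}$ at both horizons.

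The adversary uses the shifted rewards
$$f_t(x)=x([n])-\langle\theta_t,x\rangle .$$
They are linear and monotone, with values in $[0,1]$ on $\mathcal P$. Lemma 3 remains valid for them because $x_t([n])\le1=z_t([n])$.

In the short instance, compare with $\mathbf 1_O$. In the long instance, average over the comparators $\mathbf 1_{V_1},\dots,\mathbf 1_{V_N}$, which have mean $p_V$ and equal regularizer values. By Lemma 3, the two $(1,\gamma)$-regrets satisfy
$$\begin{aligned}
\mathcal R^{\rm short}&\ge\sum_{t\le T}f_t(\mathbf 1_O-z)+T\big[\gamma r_O(\mathbf 1_O)-r_O(z)\big]-E,\\
\mathcal R^{\rm long}&\ge\sum_{t\le T}f_t(p_V-z)+KT\big[\gamma r_V(\mathbf 1_{V_1})-r_V(\bar z)\big]-E .
\end{aligned}\tag{7}$$
Rounds after $T$ contribute nothing to the second sum, because their target is $p_V$.

*The regularizer terms.* We have $d_O(\mathbf 1_O)\le3\epsilon$. Since $z(O)=\frac1{2M}\le\epsilon$, we also have $d_O(z)=F(\frac12,\frac12,0)$. The first bracket in (7) is therefore at least
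$$F(\tfrac12,\tfrac12,0)-\tfrac1e-6\epsilon .$$

Next, $d_V(\mathbf 1_{V_1})\le\delta+3\epsilon$. Since $\bar z(V_j)\le1/N\le\epsilon$, formula (6) applies at $\bar z$. Its first argument is $\frac1{2K}$. Because $N/M\le\epsilon/2$ and $0\le a\le\frac32\epsilon$, its other two arguments are within $2\epsilon$ of $\frac1{2K}$ and $1-\frac1K$, respectively. Using $F(0,0,1)=1-\gamma(1-\delta)$, the second bracket is at least
$$F(\tfrac1{2K},\tfrac1{2K},1-\tfrac1K)-F(0,0,1)-10\epsilon .$$

Now fix $\epsilon\le\Delta/(32K)$. By Claim 2, the two regularizer terms in (7) sum to at least $T(\Delta-16K\epsilon)\ge T\Delta/2$.

*The linear terms.* Consider a reference run of $T$ rounds with oracle $r_0$, target $z$, the same step size, and the same random bits for the algorithm. Its queries and its rewards $f_t^0$ are independent of $O$ and $V$. Since $\mathbb E\mathbf 1_O=p_H$ and $\mathbb Ep_V=p_U$,
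$$\mathbb E\sum_{t\le T}\big[f_t^0(\mathbf 1_O-z)+f_t^0(p_V-z)\big]=\mathbb E\sum_{t\le T}f_t^0(p_H+p_U-2z)=0 .$$

Let $c=\epsilon^2/(8MN)$, so that the failure probability in Claim 4 is $e^{-2cn}$. Take a union bound over the at most $e^{cn}$ queries of the reference run. Each real run coincides with the reference run for $T$ rounds, except with probability at most $e^{-cn}$. Each linear term in (7) lies in $[-T,T]$, so their expectations sum to at least $-4Te^{-cn}$.

*Conclusion.* Adding the two lines of (7) gives
$$\mathbb E\mathcal R^{\rm short}+\mathbb E\mathcal R^{\rm long}\ge\frac{T\Delta}2-4Te^{-cn}-4\sqrt{MKT}\ge\frac{T\Delta}4,$$
provided that $n$ and $T$ exceed absolute constants. Hence, for some fixed $O$ or $V$, one of the instances has expected $(1,\gamma)$-regret at least $T\Delta/8$.

Set $\varepsilon_0=\Delta/(24K)$. The rewards and the regularizer lie in $[0,1]$, so lowering both ratios by $\varepsilon_0$ lowers the regret by at most $2\varepsilon_0KT$. What remains is at least $T\Delta/24=\varepsilon_0KT\ge\varepsilon_0\tau$. ∎
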